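# Joint Localization of Sensors and Anonymous Targets: Sharp Thresholds for Generic Networks with Full Visibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint localization of sensors and passive targets usually assumes that each range measurement is labeled with the target that produced it. This paper removes the labels. Each of $N$ sensors at unknown positions in $\mathbb R^n$ holds only an unordered list of its ranges to the same $M$ targets. The targets are drawn independently from an unknown, compactly supported distribution, and the noise is Gaussian with known variance $\sigma^2$. For generic networks, we find the exact number $N^*$ of sensors from which the range distributions determine the sensor geometry up to finitely many alternatives. It is 11 in the plane and 42 in space, and it has a closed form for every $n\ge2$. With 11 sensors in the plane, or $N^*+1$ in any dimension, the geometry is unique. In that case $n+2$ numbers per sensor give mean squared error $O(\sigma^2/M)$ up to an exponentially small term, an order that is optimal even with labels. With fewer than $N^*$ sensors, and a continuous target density that is positive exactly on a ball containing them, no estimator is consistent at any fixed $\sigma>0$. Finally, when the geometry is unique and the density is bounded, we show that $\sigma=M^{-(N-1)/(N-n)}$ is the threshold for also resolving the targets.

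## 1 Introduction

A wireless sensor network often has to estimate its own geometry together with the positions of targets that do not communicate with it. Zhu, Shen, Liu and Varshney [1] call this joint cooperative and non-cooperative localization (JCNL). They solve it with a distributed ADMM that extends [2] and observe that target measurements may help to locate the sensors. A related formulation appears in [3].

The model of [1] requires targets to emit distinguishable signals, so that all sensors agree on which range belongs to which target. A non-cooperative target has little reason to do so. Without labels, the joint likelihood involves $(M!)^{N-1}$ possible associations. When the noise is fixed and $M$ is large, many targets share each resolution cell of each sensor. It is then unclear whether the targets say anything about the sensors.

Earlier results on unlabeled ranges concern other regimes. Shi, Liu, Zhang and Cui [4] assume known sensor positions and exact ranges, and prove that ghost targets almost surely do not occur. Gortler, Theran and Thurston [5] prove that a generic globally rigid network is determined by its exact unlabeled distances. Together with [6], this shows that $n+1$ sensors suffice for exact data and enough targets, but it gives no guarantee under noise. Dokmanić, Daudet and Vetterli [7] calibrate microphone arrays by searching over echo assignments.

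The closest idea comes from tomography with unknown view angles, where Goncharov [8] and Basu and Bresler [9] recover the angles from consistency conditions on the moments of the projections. We adopt that idea. Here the projections are spherical, their centers are unknown, and we ask for the exact threshold, including a converse against all estimators.

**Table 1.** Sensor localization in generic planar networks, with no ranges between sensors.

| Target ranges | Sensors needed | Guarantee |
|---|---|---|
| Labeled, exact [6] | 3 | Uniqueness |
| Anonymous, exact [5], [6] | 3 | Uniqueness |
| Anonymous, fixed noise (this paper) | 11 | Squared error $O(\sigma^2/M)$; no consistent estimator with 10 |

Under the model of Section 2, the contributions are as follows.

- We show that $N^*$ generic sensors are determined up to finitely many alternatives by $n+2$ moments of their range distributions. One more sensor gives uniqueness, and in the plane the extra sensor is unnecessary (Theorem 1).
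- We give an estimator of the sensor positions that never associates measurements. The number of values transmitted does not grow with $M$, and the error has the optimal order (Theorem 2).
- For a class of continuous target densities, we show that a smaller network can be deformed without changing any sensor's range distribution. The converse also bounds how many sensor–sensor ranges anonymous targets can replace (Theorem 3).
- For bounded densities, we find the noise exponent at which the targets become resolvable. Above the uniqueness threshold, it is the same whether or not the sensor positions are known (Theorem 4).

## Synopsis

Section 2 states the problem and reduces it to a system of fixed size. Section 3 describes the algorithm, and Section 4 states the guarantees. Section 5 evaluates the thresholds, and Section 6 concludes. The proofs are in the appendices.

## 2 Problem Formulation

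### 2.1 Notation

Throughout, $n\ge2$, $L=n+2$, and $n_0=n(n+1)/2$ is the dimension of the group of rigid motions, which includes reflections. The open unit ball is $\mathcal B$, and $a_+=\max(a,0)$. For configurations $x,x'\in\mathbb R^{nN}$, $\operatorname{dist}(x,x')$ is their Euclidean distance minimized over rigid motions.

Let $\mathcal H_m$ be the space of harmonic polynomials of degree at most $m$, and let $h_m=\dim\mathcal H_m$. The symbol $H_j$ denotes a homogeneous harmonic polynomial of degree $j$. Define

$$\mathcal P_m=\operatorname{span}\{\|y\|^{2a}H_j(y):a+j\le m\},\qquad p_m=\dim\mathcal P_m=\sum_{l=0}^m h_l=\frac{(2m+n)(m+n-1)!}{m!\,n!}.$$

Constants $C,c>0$ may depend on the sensor positions and the target distribution, but not on $M$.

### 2.2 Problem Statement

There are $N\ge n+1$ sensors at unknown positions $x_1,\dots,x_N\in\mathcal B$. The targets $y_1,\dots,y_M$ are independent samples from an unknown probability measure $\mu$ on $\mathcal B$. Every sensor observes every target:

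$$r_{i,k}=\|x_i-y_k\|+\tau_{i,k},\tag{1}$$

where the $\tau_{i,k}$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma$ is known. Sensor $i$ holds only the multiset $\mathcal R_i=\{r_{i,1},\dots,r_{i,M}\}$.

No anchors or sensor–sensor ranges are assumed, so positions are sought up to a rigid motion. If $n+1$ affinely independent sensors are anchors, they fix that motion.

### 2.3 Problem Reformulation

For a linear functional $\eta$ on polynomials in $y$, put

$$f_m^\eta(u)=\eta\big(\|u-\cdot\|^{2m}\big),\qquad F_\eta^m=(f_1^\eta,\dots,f_m^\eta),\qquad F_\eta=F^L_\eta .$$

A *profile* is a functional $\theta$ on $\mathcal P_L$ with $\theta(1)=1$. Integration against $\mu$ defines a profile $\theta_\mu$. The vector $F_{\theta_\mu}(x_i)$ lists the first $L$ moments of the squared range at sensor $i$, so it can be estimated without labels.

A profile is *normalized* if $\theta(y)=0$ and $\theta(yy^T)$ is diagonal. Every real profile can be normalized by a rigid motion. The normalized profiles form an affine space $\Theta$ of dimension $w$, and we set

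$$w=p_L-1-n_0,\qquad N^*=\lceil w/2\rceil .\tag{2}$$

The reformulated problem is to invert the polynomial map

$$\Phi_N(x,\theta)=\big(F_\theta(x_1),\dots,F_\theta(x_N)\big),\qquad (x,\theta)\in\mathbb R^{nN}\times\Theta .\tag{3}$$

Its size does not depend on $M$. The $m$th moment supplies $N$ equations and $h_m$ new unknowns, so the expected number of constraints on the sensors is

$$G(N)=\sum_{m\ge1}(N-h_m)_+ .$$

**Definition 1.** A statement holds for *generic* $(x,\mu)$ if it holds whenever $(x,\theta_\mu)$ lies outside the zero set of a fixed nonzero polynomial.

**Remark 1.** Genericity restricts only finitely many moments of $\mu$. Some restriction is necessary: if $\mu$ is rotationally symmetric, each sensor can rotate about the center without changing its range distribution. It suffices to prove generic statements on $\mathbb R^{nN}\times\Theta$, because the rigid motions of a proper algebraic subset of that space sweep out a semialgebraic set of positive codimension.

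## 3 The Proposed Moment-Matching Algorithm

Let $\mathrm{He}_j(r)=\mathbb E(r+\mathrm i\sigma\xi)^j$ with $\xi\sim\mathcal N(0,1)$. These Hermite polynomials satisfy $\mathbb E\,\mathrm{He}_j(s+\tau_{i,k})=s^j$, so they remove the noise bias, as in adjusted least squares [10]. Fix a compact box $\mathcal K\subset\mathbb R^{nN}\times\Theta$ that contains the normalized versions of all pairs allowed by the model.

**Algorithm 1.**

*Stage 1: sensors.*

1. Each sensor $i$ computes and sends $\hat f_{i,m}=M^{-1}\sum_{r\in\mathcal R_i}\mathrm{He}_{2m}(r)$ for $m=1,\dots,L$.
2. Find $(\hat x,\hat\theta)\in\mathcal K$ that minimizes $\|\Phi_N(\hat x,\hat\theta)-\hat f\|$ to within $\sigma/\sqrt M$.

*Stage 2: targets.*

3. Put $\delta=\sigma(\log M)^{2/3}$. Take a cubic grid of spacing $\delta/\sqrt n$ in the ball of radius 3 about $\hat x_1$.
4. Accept a grid point $y$ if, for every $i$, some element of $\mathcal R_i$ is within $3\delta$ of $\|y-\hat x_i\|$.
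5. Return a maximal set of accepted points whose mutual distances exceed $\frac12\sigma\log M$.

Step 1 takes $O(M)$ operations per sensor. Step 2 has a fixed number of variables and can be done by grid search. For fixed $n$ and $N$ and $\sigma>0$, the total time is therefore polynomial in $M$ and $1/\sigma$, although the exponent is large.

## 4 Identifiability and Accuracy Analysis

We begin with the structure of the moments.

**Lemma 1.** *The space $\mathcal P_m$ is spanned by the functions $\|u-\cdot\|^{2m}$ and contains all polynomials of degree at most $m$. The map $\eta\mapsto f_m^\eta$ is a bijection from the dual of $\mathcal P_m$ onto $\mathcal P_m$, and*

$$\Delta f_m^\eta=2m(2m+n-2)f_{m-1}^\eta.\tag{4}$$

*In particular, for each $H\in\mathcal H_m$ there is $\eta$ with $f_m^\eta=H$ and $f_l^\eta=0$ for all $l<m$. Moreover,*

$$h_L\le w/2\le h_L+(h_{n+1}-h_n)\le \min(h_L+h_n,\ h_{L+1}).\tag{5}$$

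*For $N\ge n+1$, the inequality $G(N)<nN-n_0$ holds if and only if $N<N^*$.*

*Proof.* See Appendix A.1.

The next two lemmas are stated over $\mathbb C$, with $\|u\|^2=u^Tu$. The word *general* means outside a proper algebraic subset. An *isometry* is a map $u\mapsto Au+b$ with $A^TA=I$, and a *rigid field* is a map $u\mapsto Au+b$ with $A^T=-A$. Write $V^m_\theta=F^m_\theta(\mathbb C^n)$ and $V_\theta=V_\theta^L$.

**Lemma 2.** *There is a nonempty Zariski-open subset of $\Theta$, whose members we call regular, such that the following hold for regular $\theta,\theta'$ and $m\in\{n+1,n+2\}$.*

- *(a) The map $F^m_\theta$ is finite and birational onto $V^m_\theta$.*
- *(b) If $V^m_\theta=V^m_{\theta'}$, then $F^m_\theta=F^m_{\theta'}\circ\phi$ for an isometry $\phi$. It is real when both profiles are real.*
- *(c) If $\eta(1)=0$ and $F^m_\eta(u)\in\operatorname{im}dF^m_\theta(u)$ for general $u$, then $F^m_\eta=dF_\theta^m\,v$ for a rigid field $v$.*

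*Proof.* See Appendix A.2.

Each sensor thus reports a point of the variety $V_\theta$, which has codimension two. The key step is that these points impose independent conditions on $\theta$.

**Lemma 3.** *At a general point, $d\Phi_N$ has rank $nN+\min(2N,w)$.*

*Proof.* See Appendix A.3.

Our uniqueness results use the condition

$$N\ge N^*+1,\qquad\text{or}\qquad n=2\ \text{ and }\ N\ge N^*=11.\tag{U}$$

**Theorem 1 (Identifiability).** *Let $(x,\mu)$ be generic. Consider all real pairs $(x',\mu')$, generic or not, with $F_{\theta_{\mu'}}(x_i')=F_{\theta_\mu}(x_i)$ for every $i$.*

- *If $N\ge N^*$, the configurations $x'$ fall into finitely many congruence classes.*
- *Under (U), every $(x',\theta_{\mu'})$ is the image of $(x,\theta_\mu)$ under a rigid motion.*

*Proof.* See Appendix A.4.

**Theorem 2 (Sensor Accuracy).** *Assume (U) and let $(x,\mu)$ be generic. There are $C,c>0$ such that, for all $M$ and all $0\le\sigma\le1$, Stage 1 satisfies*

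$$\mathbb E\operatorname{dist}(\hat x,x)^2\le C\sigma^2/M+Ce^{-cM}.$$

*Proof.* See Appendix A.5.

**Remark 2.** The order $\sigma^2/M$ is minimax optimal even if the labels and the target positions are revealed. Indeed, moving one sensor by $\sigma/\sqrt M$ toward another changes the law of the labeled data by a Kullback–Leibler divergence of at most $1/2$.

Counting equations does not give a converse, because a range distribution contains much more than finitely many moments. The next lemma shows that the rest of the distribution imposes no further local constraint. It uses the following assumption.

**(A)** The measure $\mu$ has a continuous density on $\mathbb R^n$ that is positive exactly on an open ball $\Omega$ with $\overline\Omega\subset\mathcal B$. The sensors lie in $\Omega$, and no closed ray from its center contains two of them.

**Lemma 4.** *Assume (A) and $N<N^*$, and let $m_0=\max\{m:h_m\le N\}$. Suppose that evaluation of $\mathcal H_m$ at the sensors has rank $\min(N,h_m)$ for every $m$. Let $x'$ be sufficiently close to $x$, and suppose that some functional $\theta'$ on $\mathcal P_{m_0}$ satisfies*

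$$f_m^{\theta'}(x_i')=f_m^{\theta_\mu}(x_i),\qquad 0\le m\le m_0,\quad 1\le i\le N.$$

*Then there is a probability density $\mu'$ on $\mathcal B$ such that, for every $i$, the law of $\|x_i'-y\|$ under $\mu'$ equals the law of $\|x_i-y\|$ under $\mu$. The densities satisfy $\mu'\to\mu$ uniformly as $x'\to x$.*

*Proof.* See Appendix A.6.

**Theorem 3 (Impossibility).** *Let $\mathcal E$ be a set of sensor pairs with*

$$G(N)+|\mathcal E|<nN-n_0.\tag{6}$$

*For $\mathcal E=\emptyset$, this is the condition $N<N^*$. Let $(x,\mu)$ be generic and satisfy (A). Then there is a one-parameter family $(x(t),\mu_t)$ through $(x,\mu)$ with the following properties.*

- *The configurations $x(t)$ are pairwise non-congruent. The distances in $\mathcal E$ and the range distribution of every sensor do not depend on $t$.*
- *For each $\sigma>0$ there is $\varepsilon>0$ such that, for every $M$ and every estimator $\hat x$ that uses the complete lists and the exact distances in $\mathcal E$,*

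$$\sup_t\ \mathbb P_t\{\operatorname{dist}(\hat x,x(t))\ge\varepsilon\}\ge\tfrac12 .$$

*Proof.* See Appendix A.7.

Finally, say that an estimator *resolves the targets* if two things hold as $M\to\infty$. It returns at most $2M$ points with probability tending to one, and the fraction of targets within $\sigma\log M$ of a returned point tends to one in probability. Positions are compared after the rigid motion that best aligns $\hat x$ with $x$. For $\sigma=M^{-\alpha}$, the task is nontrivial only when $\alpha>1/n$, since otherwise a fixed grid accomplishes it.

**Theorem 4 (Target Recovery).** *Assume (U), let $(x,\mu)$ be generic, and let $\mu$ have a bounded density. Let $\sigma=M^{-\alpha}$.*

- *If $\alpha>(N-1)/(N-n)$, Algorithm 1 resolves the targets. With probability tending to one, it returns at most $M+o(M)$ points.*
- *If $1/n<\alpha<(N-1)/(N-n)$, no estimator resolves the targets, even if it is given $x$ and $\mu$.*

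*Proof.* See Appendix A.8.

## 5 Numerical Values of the Thresholds

In the plane $h_m=2m+1$, and in space $h_m=(m+1)^2$. Table 2 follows directly from these formulas and involves no simulation.

**Table 2.** Constraints supplied by anonymous targets, under the hypotheses of Theorems 1 and 3.

| $n$ | $N$ | $G(N)$ | $nN-n_0$ | Sensor geometries with the same range distributions |
|---|---|---|---|---|
| 2 | 9 | 12 | 15 | A continuum |
| 2 | 10 | 16 | 17 | A continuum |
| 2 | 11 | 20 | 19 | One |
| 3 | 41 | 115 | 117 | A continuum |
| 3 | 42 | 120 | 120 | Finitely many |
| 3 | 43 | 125 | 123 | One |

For example, nine planar sensors remain unlocalizable even when two sensor–sensor distances are known exactly. Eleven need no such distances, and each of them sends four numbers. The noise exponent of Theorem 4 is $10/9$ for eleven planar sensors and $21/20$ for 43 sensors in space.

## 6 Conclusion

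In a generic network with full visibility, enough sensors can localize themselves from anonymous targets at the same order of accuracy as from labeled ones. This holds at noise levels far above those at which the targets can be resolved. Below $N^*$, and under (A), no number of targets compensates for the missing sensors.

Several questions remain open. For $n\ge3$, we have not decided whether $N^*$ sensors already give uniqueness. The constant in Theorem 2 depends on the instance and may be large, and we have not developed a practical solver for Step 2. The partial visibility allowed in [1] is not covered.

## A.1 Proof of Lemma 1

A homogeneous polynomial of degree $d$ is uniquely a sum of terms $\|y\|^{2a}H_{d-2a}$. Hence $\mathcal P_m$ contains $\|y\|^{2b}$ times any polynomial of degree at most $m-b$. In particular, it contains $(\|u\|^2-2u^Ty+\|y\|^2)^m$. The same decomposition shows that the harmonic members of $\mathcal P_m$ are exactly $\mathcal H_m$.

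Conversely, the span of the functions $\|u-\cdot\|^{2m}$ is translation invariant, so it is closed under differentiation. Applying $\Delta$ shows that it contains $\|y\|^{2l}$ for $l\le m$. Hobson's identity

$$H_j(\partial)\|y\|^{2l}=\frac{2^j\,l!}{(l-j)!}\|y\|^{2(l-j)}H_j(y),\qquad j\le l,$$

then gives all of $\mathcal P_m$. Thus $\eta\mapsto f_m^\eta$ is injective. It takes values in $\mathcal P_m$ by the symmetry of the kernel, so it is bijective. Equation (4) follows by differentiation.

For (5), let $K_n=\binom{2n}{n}/(n+1)$. The formula for $p_m$ gives

$$w-2h_L=\frac{5n+4}{n+2}K_n-1-n_0,$$

$$2(h_{n+1}-h_n)=\frac{3n(n-1)}{2n-1}K_n,\qquad 2h_n=\frac{(n+1)(3n-1)}{2n-1}K_n .$$

The first quantity is nonnegative because $2K_n\ge2^n\ge1+n_0$. It is at most the second: the values are $3\le4$ for $n=2$ and $12\le18$ for $n=3$, and $5K_n$ lies between them for $n\ge4$. The second is at most the third. Finally, $h_m-h_{m-1}$ is nondecreasing in $m$, which gives the bound by $h_{L+1}$.

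We always have $G(N)\ge LN-(p_L-1)=nN-n_0+2N-w$. This settles the case $N\ge N^*$. If $N<N^*$, then $m_0=\max\{m:h_m\le N\}$ is at most $L$ by (5), and

$$G(N)=m_0N-(p_{m_0}-1).\tag{7}$$

There are three cases.

- If $m_0=L$, then $G(N)-(nN-n_0)=2N-w<0$.
- If $m_0=n+1$, this difference is $N-(w-h_L)\le N-h_L<0$.
- If $m_0\le n$, then $G(N)\le n(N-n-1)<nN-n_0$. ∎

## A.2 Proof of Lemma 2

For $2\le l\le L$, define the central moments

$$c_l(u)=\theta\Big(\big(\|u-\cdot\|^2-f_1^\theta(u)\big)^l\Big).$$

Each $c_l$ equals $f_l^\theta$ plus a universal polynomial in $f_1^\theta,\dots,f^\theta_{l-1}$. The expression raised to the power $l$ is affine in $u$. Therefore $\deg c_l\le l$, and its part of degree $l$ is

$$\bar c_l(u)=(-2)^l\,\theta\big((u^T(y-\theta(y)))^l\big).$$

We first show that a general profile has three properties.

1. *The forms $\bar c_2,\dots,\bar c_{n+1}$ have no common nonzero root.* This condition is open. Since $\mathcal P_L$ contains all polynomials of degree at most $L$, the forms can be prescribed freely, for example as $u_1^2,\dots,u_n^{n+1}$.

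2. *The differential $dF^{n+1}_\theta$ is injective outside a set of codimension at least two.* Apply Lemma 1 with linear $H$, successively for $m=1,\dots,n+1$. For each fixed $u$, this shows that the affine map $\theta\mapsto dF^{n+1}_\theta(u)$ is onto the $(n+1)\times n$ matrices. The rank-deficient matrices have codimension two, so a dimension count in $(u,\theta)$ gives the claim.

3. *The map $F^{n+1}_\theta$ is generically injective.* In the same way, for fixed $u\ne u'$, the equality $F^{n+1}_\theta(u)=F^{n+1}_\theta(u')$ imposes $n+1$ independent conditions on $\theta$. For general $\theta$, such pairs therefore form a set of dimension at most $n-1$.

These properties are invariant under rigid motions, so they hold on a nonempty Zariski-open subset of $\Theta$. Property 1 implies that $F_\theta^m$ is finite, and Property 3 then gives (a).

For (b), both maps are normalizations of the same variety. Hence $F^m_\theta=F^m_{\theta'}\circ\phi$ for a unique polynomial automorphism $\phi$. Suppose that $\phi$ has degree $d\ge2$. Since $c_l=c_l'\circ\phi$ has degree less than $ld$, the leading part of $\phi$ takes values in the common zero set of the forms $\bar c_l'$. This contradicts Property 1, so $\phi$ is affine. Comparing quadratic terms in $f^\theta_1=f_1^{\theta'}\circ\phi$ shows that it is an isometry. For real profiles, uniqueness makes $\phi$ equal to its conjugate.

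For (c), the equation $dF^m_\theta\,v=F^m_\eta$ defines a regular map $v$ wherever $dF_\theta^m$ is injective. By Property 2, $v$ extends to a polynomial map. By the chain rule, $\nabla c_l^Tv$ is the derivative of $c_l$ along $\theta+t\eta$, so it has degree at most $l$.

If $\deg v\ge2$, the leading part of $v$ is therefore annihilated by every $\nabla\bar c_l$. This is impossible, because the forms in Property 1 define a finite map and so have a nonzero Jacobian. Thus $v=Au+b$. Finally, $(\nabla f_1^\theta)^Tv=f_1^\eta$ is affine, so $u^TAu=0$ and $A^T=-A$. ∎

## A.3 Proof of Lemma 3

Fix a regular $\theta$ for which $\theta(yy^T)$ has distinct diagonal entries. Let $W$ be the tangent space of $\Theta$.

Moving $\theta$ along a rigid field $Ay+b$ changes $\theta(y)$ by $b$, and changes $\theta(yy^T)$ by its commutator with $A$. These *rigid variations* therefore form an $n_0$-dimensional complement of $W$ in $\{\eta:\eta(1)=0\}$.

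Let $\mathbb K=\mathbb C(u)$. The vectors $g\in\mathbb K^L$ with $g^TdF_\theta=0$ form a plane over $\mathbb K$. Choose a basis $g^1,g^2$ of this plane and put

$$T_g\eta=g^TF_\eta\in\mathbb K,\qquad s_\eta=(T_{g^1}\eta,\,T_{g^2}\eta)\in\mathbb K^2 .$$

Rigid variations have $s_\eta=0$, and $s$ is injective on $W$ by Lemma 2(c). For general sensors, the kernel of $d\Phi_j$ is isomorphic to

$$W_j=\{\eta\in W:s_\eta(x_1)=\dots=s_\eta(x_j)=0\}.$$

We must show that $\dim W_j=(w-2j)_+$.

**Step 1. For every nonzero $g$ in the plane, $T_g$ has rank at least $w/2$ on $W$.**

Since $T_g$ vanishes on rigid variations, we may compute its rank on $\{\eta(1)=0\}$.

Suppose first that $g_L=0$. Then $g$ spans the annihilator of $dF_\theta^{n+1}$. By Lemma 2(c), every $\eta\in\ker T_g$ agrees on $\mathcal P_{n+1}$ with a rigid variation. The rank is thus at least $p_{n+1}-1-n_0=w-h_L\ge w/2$.

Otherwise, scale $g$ so that $g_L=1$, and put $\gamma=g_{L-1}$. Prescribe $f_L^\eta$ first as an element of $\mathcal H_L$, and then as $\|u\|^2H_j$ with $j\le n+1$. By (4), the image of $T_g$ contains $\mathcal H_L$ and all the functions

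$$(\|u\|^2+b_j\gamma)H_j,\qquad b_j=\frac{2j+n}{L(2L+n-2)} .$$

Define the degree of a rational function as the degree of its numerator minus that of its denominator.

If $\|u\|^2+b_{n+1}\gamma$ has degree at least 2, its product with any nonzero $H_{n+1}$ has degree greater than $L$. The rank is then at least $h_L+h_{n+1}-h_n$.

If it has degree at most 1, then for $j\le n$,

$$\|u\|^2+b_j\gamma=(1-b_j/b_{n+1})\|u\|^2+(\text{terms of degree}\le1).$$

A sum $\sum_{j\le J}(\|u\|^2+b_j\gamma)H_j$ with $J\le n$ and $H_J\ne0$ then has a nonzero multiple of $\|u\|^2H_J$ as its leading part. Such a sum is not a harmonic polynomial, so the rank is at least $h_L+h_n$.

In both cases, (5) completes the step.

**Step 2. General points impose independent conditions.**

We use an exchange argument similar to one in [11]. The drop $\dim W_j-\dim W_{j+1}$ equals the dimension of the $\mathbb K$-span of $s(W_j)$. If the claimed formula fails, there is therefore a $j$ such that $\dim W_j=w-2j\ge2$ and $s(W_j)$ spans a line $\ell(x_1,\dots,x_j)\subset\mathbb K^2$.

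The space $W_{j+1}$ is then nonzero. It is contained in the space $W_j$ of each $j$-element subset of the $j+1$ points. Hence $\ell$ does not change when one point is replaced by a new general point. After $j$ replacements, we see that $\ell$ is the same for all general tuples.

Put $W'=\{\eta\in W:s_\eta\in\ell\}$. This is the kernel of some $T_g$ with $g\neq0$, so $\dim W'\le w/2$ by Step 1. On the other hand, $W_j$ is obtained from $W'$ by vanishing at $j$ general points, and each point imposes exactly one condition. Thus $\dim W'=w-j\ge w/2+1$, a contradiction. ∎

## A.4 Proof of Theorem 1

Normalize all competing pairs and work over $\mathbb C$. For $N\ge N^*$, Lemma 3 shows that $\Phi_N$ is generically finite. A proper subvariety of its domain has an image of smaller dimension. Hence the fiber through a general point is finite and avoids any prescribed proper subvariety. In particular, all its profiles are regular. This proves the first assertion.

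For the second, it suffices to show that $V_{\theta'}=V_\theta$ for every $(x',\theta')$ in the fiber. Lemma 2(b) then gives an isometry $\phi$ carrying $\theta$ to $\theta'$, and generic injectivity of $F_\theta$ gives $x_i'=\phi(x_i)$.

If $N\ge N^*+1$, the first $N^*$ sensors leave finitely many profiles $\theta'$. When $V_{\theta'}\ne V_\theta$, a general further sensor $u$ has $F_\theta(u)\notin V_{\theta'}$, which excludes $\theta'$.

It remains to treat $n=2$ and $N=11$. Let $\Theta_m$ be the space of normalized profiles restricted to $\mathcal P_m$. The dimensions of $\Theta_2,\Theta_3,\Theta_4$ are $5,12,21$. For $m=3,4$, the fibers of $\Theta_m\to\Theta_{m-1}$ are obtained by adding elements of $\mathcal H_m$ to $f_m$. For $A\subset\mathbb C^2\times\mathbb C^2$, let $\rho_m(A)$ be the dimension of the space of functions $H(u)-H'(u')$ on $A$, with $H,H'\in\mathcal H_m$.

Suppose that the claim fails. Then there is an irreducible variety $\mathcal Z$ of tuples $(x,\theta,x',\theta')$ with equal images under $\Phi_{11}$ that dominates the first factor and has $V_\theta\ne V_{\theta'}$ at its general point. By generic finiteness, $\mathcal Z$ has dimension 43 and also dominates the second factor. We work at a general point of $\mathcal Z$ and use primes for objects attached to $\theta'$.

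**Step 1. An ambiguity produces a curve $D$ with $\rho_4(D)\le10$.**

The set $\Gamma=\{(u,u'):F_\theta(u)=F_{\theta'}(u')\}$ has dimension at most one, because both maps are finite and their images differ.

Delete the $i$th sensor from both configurations. By Lemma 3, $\Phi_{10}$ has generic rank 40 on a space of dimension 41. The image of $\mathcal Z$ after deletion therefore has dimension at most 42. Hence every pair $(x_i,x_i')$ lies on a curve in $\Gamma$. Let $D$ be the union of the curves in $\Gamma$. Its first projection contains eleven general points, so $\rho_4(D)\ge h_4=9$.

The larger set $\Gamma_3=\{F^3_\theta(u)=F^3_{\theta'}(u')\}$ also has dimension one. Otherwise $V_\theta^3=V_{\theta'}^3$, and Lemma 2 gives an isometry $\phi$ with $f_3=f_3'\circ\phi$ and $x_i'=\phi(x_i)$. Then $f_4-f_4'\circ\phi\in\mathcal H_4$ vanishes at eleven general points, so it is zero and $V_\theta=V_{\theta'}$.

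Let $\mathcal T$ be the closure of the image of $\mathcal Z$ in $\Theta_3\times\Theta_3$. A general point of $\mathcal T$ determines $\Gamma_3$, and hence determines $D$ up to finitely many choices. Given $D$, the extensions $(\theta,\theta')$ with $f_4(u)=f_4'(u')$ on $D$ form an affine space of dimension $18-\rho_4(D)$.

The pairs $(\theta,\theta')$ arising from $\mathcal Z$ form a family of dimension at least $43-11=32$, since the fibers lie in $\Gamma^{11}$. Therefore $32\le\dim\mathcal T+18-\rho_4(D)$. As $\dim\mathcal T\le24$, we obtain

$$\rho_4(D)\le10,\qquad\operatorname{codim}\mathcal T\le1.\tag{8}$$

**Step 2. The surface $S=\{F^2_\theta(u)=F^2_{\theta'}(u')\}$ is irreducible, and $\rho_3(S)\ge12$.**

For a normalized profile,

$$f_1=u_1^2+u_2^2+\text{const},\qquad c_2=a_1u_1^2+a_2u_2^2+b_1u_1+b_2u_2+b_0,$$

and the five coefficients of $c_2$ are coordinates on $\Theta_2$. For general coefficients, the map $\pi=(f_1,c_2)$ is finite. Its branch curve is the image of the irreducible hyperbola

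$$2(a_2-a_1)u_1u_2+b_2u_1-b_1u_2=0 .$$

At the two ends of this hyperbola, $c_2/f_1$ tends to $a_1$ and $a_2$.

The condition $\{a_1,a_2\}=\{a_1',a_2'\}$ has codimension two, so it fails by (8). The branch curves of $\pi$ and $\pi'$ are therefore distinct irreducible curves.

Consider the two extensions of the function field of the common image plane. The intersection of their Galois closures is unramified outside a finite subset of $\mathbb C^2$. The complement of a finite subset is simply connected, so this intersection is trivial, and the extensions are linearly disjoint. Every component of $S=\{\pi(u)=\pi'(u')\}$ has dimension at least two and is finite over $\mathbb C^2$, so it dominates $\mathbb C^2$. Linear disjointness now shows that $S$ is irreducible.

If $H(u)=H'(u')$ on $S$, linear disjointness gives $H=P(f_1,c_2)$ with $P$ rational. Finiteness of $\pi$ makes $P$ a polynomial. The leading forms of $f_1$ and $c_2$ are algebraically independent, so $\deg H\le3$ forces $P$ to be affine. Since $f_1$ is not harmonic, such $H\in\mathcal H_3$ form a space of dimension at most two, and each determines $H'$. Thus $\rho_3(S)\ge14-2=12$.

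**Step 3. The curve $D$ satisfies $\rho_3(D)\ge11$.**

Fix the restrictions of both profiles to $\mathcal P_2$, and hence fix $S$. Let $\mathcal L$ be the space of functions on $S$ spanned by $\psi=f_3(u)-f_3'(u')$ and the harmonic differences of degree at most three. Write $\dim\mathcal L=r+1$, so that $r\ge11$.

Since $\mathcal L$ contains the constants and the coordinates, it embeds $S$ in $\mathbb P^r$. Let $Y$ be the closure of the image. The curve $\Gamma_3$ is the affine part of the hyperplane section $\psi=0$. By (8), these hyperplanes fill a family of dimension at least $r-1$.

We claim that the hyperplanes with a reducible or non-reduced section form a family of dimension at most $r-2$.

For reducible sections we use the Kronecker–Castelnuovo theorem [12]: *an irreducible surface in $\mathbb P^3$ with a two-dimensional family of reducible plane sections is ruled by lines or is a projection of the Veronese surface.* In either case the surface is covered by curves of degree at most two.

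Suppose that $Y$ has an $(r-1)$-dimensional family of reducible sections. A general projection to $\mathbb P^3$ is finite and birational onto its image, and a two-dimensional subfamily descends to plane sections. Their general member remains reducible, because each curve of the double locus lies in at most a pencil of planes. The image, and hence $Y$, is then covered by curves of degree at most two. Each such curve spans at most a plane.

However, on any curve meeting $S$, one of the functions $u_1\pm\mathrm iu_2$ and $u_1'\pm\mathrm iu_2'$ is nonconstant. Its powers of degrees $0,1,2,3$ belong to $\mathcal L$ and are independent on the curve. The curve thus spans at least a $\mathbb P^3$, a contradiction.

An irreducible non-reduced section either is supported on one of the finitely many singular curves of $Y$, or comes from a hyperplane tangent to $Y$ along a curve. The first condition has codimension at least two. So does the second, because the pairs consisting of a smooth point and a tangent hyperplane form a variety of dimension $r-1$. This proves the claim.

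Our section is therefore irreducible and reduced, and $D=\Gamma_3$. It spans its hyperplane. Otherwise some hyperplane would contain both this curve, which has degree $\deg Y$, and a further point of $Y$, contrary to Bézout's theorem. Hence $\mathcal L$ restricted to $D$ has dimension $r$. Since $\psi$ vanishes on $D$, we get $\rho_3(D)=r\ge11$. This contradicts (8). ∎

## A.5 Proof of Theorem 2

Let $z$ be a normalized version of $(x,\theta_\mu)$. The covariance of $\mu$ has distinct eigenvalues by genericity. By Appendix A.4, the real fiber of $\Phi_N$ through $z$ therefore consists of the images of $z$ under signed coordinate permutations. By Lemma 3, $z$ has a neighborhood $U$ in which

$$\|z_1-z_2\|\le C\|\Phi_N(z_1)-\Phi_N(z_2)\|.\tag{9}$$

Let $z_M$ be the normalized version, nearest to $z$, of the sensors together with the empirical profile of the targets. Normalization is continuous near a covariance with distinct eigenvalues. Hoeffding's inequality thus gives $\mathbb P(\|z_M-z\|>\varepsilon)\le Ce^{-cM}$ for each fixed $\varepsilon>0$.

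Given the targets, $\hat f$ has mean $\Phi_N(z_M)$. Each of its coordinates averages $M$ independent terms of variance at most $C\sigma^2$. So $\zeta=\|\hat f-\Phi_N(z_M)\|+\sigma/\sqrt M$ satisfies $\mathbb E\zeta^2\le C\sigma^2/M$. Since $z_M\in\mathcal K$, the output $\hat z$ satisfies

$$\|\Phi_N(\hat z)-\Phi_N(z_M)\|\le2\zeta .$$

By compactness of $\mathcal K$, we can fix $\varepsilon$ so that the following holds. If $\zeta\le\varepsilon$ and $\|z_M-z\|\le\varepsilon$, then $z_M$ and a signed permutation of $\hat z$ both lie in $U$. In that case, (9) gives $\operatorname{dist}(\hat x,x)\le C\zeta$. The same bound holds when $\zeta>\varepsilon$, because $\mathcal K$ is bounded. The remaining event has probability at most $Ce^{-cM}$, and the error on it is bounded. ∎

## A.6 Proof of Lemma 4

We identify $\mu$ with its density. Put $r_i(y)=\|y-x_i\|$, and let $\Pi_i\nu$ be the density of the image of $\nu(y)\,dy$ under $r_i$. Primes refer to the sensors $x'$.

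The proof corrects the range densities by a Fredholm argument, as in problems with prescribed marginals [13]. The obstructions are the abelian relations of a web. As in [14], we find them by letting an operator act on the space of relations.

**Step 1. A correction operator.**

Let $b_i$ be the point of $\overline\Omega$ farthest from $x_i$, and put $\ell_i=r_i(b_i)$. By (A), the $2N$ points $x_i,b_i$ are distinct. Surround them by disjoint small closed balls, and let $B_i$ be the union of the balls about $x_i$ and $b_i$. Choose $\varepsilon>0$ so that $2\varepsilon<r_i<\ell_i-2\varepsilon$ on $\Omega\setminus B_i$. Set

$$J_i=[\varepsilon,\ell_i-\varepsilon],\qquad E=\bigoplus_iC(J_i),\qquad\Omega_0=\{y\in\Omega:r_i(y)\in\operatorname{int}J_i\text{ for all }i\}.$$

For small balls, the open set $\Omega\setminus\bigcup_{i\ne j}B_i$ is connected, and $r_j$ takes every value of $J_j$ on it. Each corresponding sphere meets this set in a relatively open set, but meets the lines $x_ix_j$ in only finitely many points. By compactness, there is a smooth $\chi_j\ge0$, compactly supported in this set and away from those lines, with $\Pi_j\chi_j>0$ on $J_j$.

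For $\psi\in E$, extend each $\psi_j$ by zero and put $\nu=\sum_j\chi_j\,\psi_j(r_j)$. Then $\Pi_i\nu$ vanishes outside $J_i$, and on $J_i$,

$$\Pi_i\nu(s)=(\Pi_i\chi_i)(s)\,\psi_i(s)+\sum_{j\ne i}\int_{J_j}k_{ij}(s,t)\,\psi_j(t)\,dt.\tag{10}$$

The kernels $k_{ij}$ are smooth, because $(r_i,r_j)$ is a submersion on the support of $\chi_j$. Thus (10) is an invertible operator plus a compact one. Its range is closed and has finite codimension.

Let $E_0$ be the sum of this range and the set of tuples $(\Pi_i\nu)_i$ with $\nu\in C_c^\infty(\Omega_0)$. Finitely many such functions $\nu_1,\dots,\nu_q$ suffice to span $E_0$ modulo the range. For $x'$ near $x$, define

$$S_{x'}(\psi,a)=\Big(\Pi_i'\Big[\sum_j\chi_j\psi_j(r_j')+\sum_la_l\nu_l\Big]\Big)_i .$$

These range densities still vanish outside the intervals $J_i$. The operators $S_{x'}:E\times\mathbb R^q\to E$ depend continuously on $x'$ in norm, and $S_x$ has range $E_0$.

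**Step 2. The codimension of $E_0$ is at most $d:=N-1+G(N)$.**

By (10), a tuple of measures that annihilates $E_0$ has smooth densities $g_i$ on $J_i$. The annihilator is therefore exactly the finite-dimensional space

$$\mathcal A=\Big\{g\in\bigoplus_iC^\infty(J_i):\sum_ig_i(r_i)=0\text{ on }\Omega_0\Big\}.$$

The Laplacian acts on $\mathcal A$ by $g_i\mapsto g_i''+(n-1)g_i'/s$. We show that this action is nilpotent.

Let $g$ be a complex eigenvector with eigenvalue $\kappa^2\ne0$. Through its differential equation, each $U_i=g_i(r_i)$ extends analytically to $\mathbb R^n\setminus\{x_i\}$. The identity $\sum_iU_i=0$ extends to the complement of the sensors, which is connected. It follows that $U_i=-\sum_{j\ne i}U_j$ is also analytic at $x_i$.

A regular radial eigenfunction is unique up to a factor, so

$$U_i(y)=a_i\int_{\mathbb S^{n-1}}e^{\kappa\omega^T(y-x_i)}\,d\omega .$$

Differentiating $\sum_iU_i=0$ at the origin shows that $\sum_ia_ie^{-\kappa\omega^Tx_i}$ is orthogonal to every polynomial on the sphere. It therefore vanishes on the sphere.

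Choose a plane through the origin onto which the sensors project to distinct points $z_i\in\mathbb C$. On its unit circle, the identity reads

$$\sum_ia_i\exp\big(-\kappa(\bar z_it+z_i/t)/2\big)=0,\qquad|t|=1 .$$

It extends to all $t\ne0$. Let $t\to\infty$ along a ray on which the numbers $\operatorname{Re}(\kappa\bar z_it)$ are distinct. Comparing growth rates gives $a_i=0$ for all $i$. Hence there is no nonzero eigenvalue.

For any $g\in\mathcal A$, each $U_i$ is thus annihilated by a power of $\Delta$. The same continuation shows that $U_i$ is analytic at $x_i$, so it is a power series in $r_i^2$. The series terminates, because a power of $\Delta$ annihilates it. Thus every $g_i(s)$ is a polynomial in $s^2$.

Suppose that these polynomials have degree at most $m$ in $s^2$, and let $\lambda_i$ be the coefficient of $s^{2m}$ in $g_i$. Apply to $\sum_ig_i(r_i)=0$ the functional that Lemma 1 associates with $H\in\mathcal H_m$. This gives $\sum_i\lambda_iH(x_i)=0$. By the rank hypothesis, $\lambda$ lies in a space of dimension $(N-h_m)_+$. Summing over $m\ge0$ gives $\dim\mathcal A\le d$.

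**Step 3. Uniform solvability near $x$.**

Consider tuples $g$ of polynomials of degree at most $m_0$ in $s^2$ with $\sum_ig_i(r_i')\equiv0$. By (7), they form a space of dimension at least $N(m_0+1)-p_{m_0}=d$. Its annihilator $E'\subset E$ has codimension at least $d$ and contains the range of $S_{x'}$.

Let $P$ be a bounded projection of $E$ onto $E_0$. For $x'$ near $x$, the operator $PS_{x'}$ is onto $E_0$, and $PS_{x'}v=\varphi$ has a solution with $\|v\|\le C\|\varphi\|$. Surjectivity gives $E'+\ker P=E$. Since $\dim\ker P\le d\le\operatorname{codim}E'$, this sum is direct.

Consequently, for $\varphi\in E'$, a solution of $PS_{x'}v=P\varphi$ also solves $S_{x'}v=\varphi$, and it can be chosen with $\|v\|\le C\|\varphi\|$.

**Step 4. Construction of $\mu'$.**

Take smooth cutoffs $\beta_i$ with disjoint compact supports and $\beta_i=1$ on $B_i$. For $x'$ near $x$, the map

$$\Psi(y)=y+\sum_i\beta_i(y)(x_i'-x_i)$$

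is a diffeomorphism. Let $\tilde\mu$ be the density of the image of $\mu$ under $\Psi$. It is supported in $\mathcal B$ and tends uniformly to $\mu$ as $x'\to x$.

On $B_i$ we have $r_i'\circ\Psi=r_i$. On $\Omega\setminus B_i$, both functions take values in $J_i$. Hence $\varphi_i=\Pi_i\mu-\Pi_i'\tilde\mu$ is continuous, vanishes outside $J_i$, and tends uniformly to zero.

Let $g$ be a polynomial relation from Step 3. The moment hypothesis gives

$$\sum_i\int g_i\varphi_i=\theta'\Big(\sum_ig_i(r_i')\Big)-\int\sum_ig_i(r_i')\,\tilde\mu\,dy=0 .$$

Thus $\varphi\in E'$. Step 3 supplies $\nu$ with $\Pi_i'\nu=\varphi_i$ for every $i$ and $\|\nu\|_\infty\to0$. Its support lies in a fixed compact subset of $\Omega$, on which $\tilde\mu$ is bounded below. For $x'$ close enough to $x$, the function $\mu'=\tilde\mu+\nu$ is therefore nonnegative and has the required range laws. ∎

## A.7 Proof of Theorem 3

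By Lemma 1, (6) implies $N<N^*$. Consider the polynomial map that sends $x$ and a profile on $\mathcal P_{m_0}$, not necessarily normalized, to the values $f_m(x_i)$ for $1\le m\le m_0$ and the squared distances in $\mathcal E$. It has constant rank near a generic point. By (7), its fiber there is a manifold of dimension at least

$$nN+p_{m_0}-1-Nm_0-|\mathcal E|=nN-G(N)-|\mathcal E|>n_0 .$$

The projection of this fiber to $x$ is an immersion. Indeed, consider a tangent vector $\eta$ that fixes the sensors. Then $f_0^\eta=0$ and $f_m^\eta(x_i)=0$ for all $i$ and all $m\le m_0$. By induction and (4), $f_m^\eta$ belongs to $\mathcal H_m$ and vanishes at $N\ge h_m$ generic points, so it is zero.

The fiber therefore contains a curve whose sensor velocity is not an infinitesimal rigid motion. Since the sensors affinely span $\mathbb R^n$, some distance between two of them has a nonzero derivative. Restricting to a short arc and applying Lemma 4 proves the first assertion.

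For the second, we must account for the dependence between the lists, which come from the same targets. We use the cycle expansion of the broken sample problem [15].

Fix a sensor. Let $\nu$ be its noiseless range law, $\gamma$ the noise density, and $q=\nu*\gamma$. The kernel $k(s,r)=\gamma(r-s)/q(r)$ defines a conditional expectation operator $K:L^2(q)\to L^2(\nu)$. By Jensen's inequality,

$$\iint k^2\,d\nu\,dq\le\iiint\frac{\gamma(r-s)^2}{\gamma(r-s')}\,dr\,d\nu(s)\,d\nu(s')\le e^{4/\sigma^2}.$$

Since $k>0$, only constant functions retain their norm under $K$. The eigenvalues of $T=K^*K$ thus satisfy $1=\lambda_0>\lambda_1\ge\dots\ge0$ and $\sum_j\lambda_j<\infty$.

Order the list uniformly at random. The likelihood ratio of the noiseless ranges and the list, relative to the product of their marginal laws, is

$$\Lambda=\frac1{M!}\sum_{\pi}\prod_{l=1}^Mk(s_l,r_{\pi(l)}).$$

Under the product law, the cycle index formula gives

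$$\mathbb E\Lambda^2=\frac1{M!}\sum_\pi\ \prod_{\text{cycles }o\text{ of }\pi}\operatorname{tr}T^{|o|}=[z^M]\prod_{j\ge0}\frac1{1-z\lambda_j}\le\prod_{j\ge1}\frac1{1-\lambda_j}<\infty .$$

Writing $Y=(y_1,\dots,y_M)$, we obtain the mutual information bound $I(Y;\mathcal R_i)\le\log\mathbb E\Lambda^2\le C_\sigma$. The constant depends only on $\sigma$ and the range laws, so it is independent of $M$ and $t$.

Let $\mathbb Q$ be the product of the marginal laws of the lists. It does not depend on $t$. The lists are independent given $Y$, so convexity of the divergence gives

$$\mathrm{KL}(\mathbb P_t\,\|\,\mathbb Q)\le\sum_iI(Y;\mathcal R_i)\le NC_\sigma .$$

Choose $J$ values of $t$ with $\log J\ge2(NC_\sigma+\log2)$, and let $2\varepsilon$ be the least distance between the corresponding configurations. The distances in $\mathcal E$ are the same for all of them. By Fano's inequality, every estimator errs by at least $\varepsilon$ with probability at least $1/2$ at one of these values. ∎

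## A.8 Proof of Theorem 4

**Achievability.** Align $\hat x$ with $x$. By Theorem 2 and the Gaussian tail bound, with probability tending to one, all sensor errors and all $|\tau_{i,k}|$ are at most $\delta$. On this event, the grid point nearest to each target is accepted. For large $M$, every target is then within $\sigma\log M$ of a returned point.

It remains to count the returned points. For $\|y\|\le5$, define the shells

$$A_i(y)=\big\{v\in\mathcal B:\big|\|v-x_i\|-\|y-x_i\|\big|\le6\delta\big\}.$$

A single shell has volume at most $C\delta$. Any $n+1$ generic sensors are affinely independent. Subtracting squared distances therefore confines an intersection of $j\le n+1$ shells to $j-1$ independent slabs of width $C\delta$. This has two consequences.

- Any intersection of $n+1$ shells lies within $C_1\delta$ of $y$, for some constant $C_1$.
- For $2\le j\le n$, the intersection has volume at most $C\delta^{j-1/2}$, since a line parallel to the slabs meets a shell in length at most $C\sqrt\delta$.

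Put $\beta=\max(M\delta,\sqrt\delta)$, which tends to zero. For $j\le n$, the volume of an intersection of $j$ shells, multiplied by $M$, is at most $C\beta^j$.

Call $y$ a *ghost* if every $A_i(y)$ contains a target but no target is within $C_1\delta$ of $y$. Choosing one target in each shell partitions the sensors into groups of size at most $n$, assigned to distinct targets. A union bound over partitions and targets, using independence and the bounded density, gives $\mathbb P(y\text{ is a ghost})\le C\beta^N$.

For large $M$, at most one returned point lies within $(C_1+1)\delta$ of any given target. The balls of radius $\delta$ about the returned points that are farther than this from all targets are disjoint and consist of ghosts. On the event above, the expected number of such points is therefore at most

$$C\delta^{-n}\beta^N=C\max\big(M^N\delta^{N-n},\ \delta^{N/2-n}\big)=o(M).$$

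Here we used $\alpha(N-n)>N-1$ and $N\ge h_L\ge2n$. Markov's inequality completes this part.

**Converse.** Suppose that an estimator resolves the targets. We may assume that it always returns at most $2M$ points. Let $\mathcal R$ denote all the lists, and let $q_k$ be the probability that $y_k$ is within $\sigma\log M$ of a returned point.

An independent sample from $\mu$ has this property with probability at most $a=CM(\sigma\log M)^n$, which tends to zero. Data processing gives $I(y_k;\mathcal R)\ge q_k\log(1/a)-\log2$. Since the targets are independent,

$$I(Y;\mathcal R)\ge\sum_kI(y_k;\mathcal R)\ge(n\alpha-1-o(1))\,M\log M.\tag{11}$$

For an upper bound, let $Z_i$ be the histogram of the noiseless ranges at sensor $i$, with $B=\lceil2/\sigma\rceil$ bins of width $\sigma$. Its entropy is at most

$$\log\binom{M+B}{M}\le M+M\log(1+B/M).$$

Given $Y$, the law of $\mathcal R_i$ has divergence at most $M/2$ from the law obtained by moving each noiseless range to the midpoint of its bin. The latter law depends only on $Z_i$, so $I(Y;\mathcal R_i\mid Z_i)\le M/2$. Conditional independence of the lists now gives

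$$I(Y;\mathcal R)\le\sum_iI(Y;\mathcal R_i)\le N(\alpha-1)_+M\log M+O(M).$$

Together with (11), this forces $n\alpha-1\le N(\alpha-1)_+$. For $\alpha>1/n$, that inequality is equivalent to $\alpha\ge(N-1)/(N-n)$. ∎
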